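\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Pa}{\mathrm{Pa}}
\newcommand{\doo}{\mathrm{do}}

\title{A Short Proof of the Recanting District Criterion\\ for Path-Specific Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mediation analysis asks how much of a causal effect travels along chosen paths
of a causal diagram. \citet{s13} showed that, with several treatments, several
outcomes and unobserved confounders, such an effect is determined by
experiments exactly when the diagram has no recanting district. We give a
short, self-contained proof. For the harder direction we write down one pair of
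linear models modulo two on the whole diagram. A change of variables shows that
they agree in every experiment, and a single sum shows that they disagree on
the effect. The argument covers every set of proper causal paths and treats
recanting witnesses together with larger districts. The models have binary
variables and positive observed distributions.
\end{abstract}

\noindent
A treatment usually reaches an outcome by several routes, and an investigator
may care about only some of them. Direct, indirect and path-specific effects
\citep{rg92,p01} isolate these routes by giving the treatment one value along
some paths and another value along the rest. An ordinary experiment assigns
just one value, so it is not clear when experiments determine such an effect.
\citet{asp05} answered this question for one treatment and no unobserved
confounding, where the obstruction is a \emph{recanting witness}. The general
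answer is the \emph{recanting district criterion} of \citet{s13}.

Most of the work lies in showing that a recanting district prevents
identification. The arguments we know first establish non-identification of a
local quantity and then carry it to the outcomes. \citet{s13} builds parity
models on the district and computes their distributions following
\citet{sp08}. He then extends the models to the outcomes and to the full graph,
restoring positivity twice on the way. His first lemma starts from two different
arrows out of a treatment, so paths that share their first arrow need a further
argument. For general counterfactuals, \citet{sp07} use two basic
counterexamples, a contraction lemma and a downward extension lemma, the last
two of which enlarge state spaces. \citet{clb21} combine a theorem on
inconsistent counterfactual factors with a lemma on their marginals. The
strategy of extending small counterexamples is developed for other
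identification problems by \citet{k26}.

Our aim is to prove the criterion without an extension step. Two observations
make this possible. First, if two conflicting paths are chosen to stay together
for as long as possible, then it does not matter how they continue once they
have parted. All other nodes can therefore be routed to the outcomes
arbitrarily. Second, the two parity models differ only by a relabeling of
hidden coins, so no interventional distribution has to be computed.

The remaining ingredients are borrowed. Parity models with a coin on each
bidirected edge, one of which ignores the treatment, appear in
\citet[Lemma~8]{sp07} and \citet{s13}, as do the thinning of a graph to a forest
and the use of rare bit flips for positivity. The two-variable case of the
relabeling is a standard example \citep[Section~1.4.4]{p00}. Summing over paths
in a linear model goes back to \citet{w21}. Our soundness proof is the district
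factorization of \citet{tp02} and \citet{s13}, read directly from the
structural equations.

Section~1 gives the definitions. Section~2 presents two examples and states the
results, and Section~3 concludes. The proofs are in the appendix.

\section{Potential Outcomes and Path-Specific Effects}

\subsection{Graphs and Functional Models}

Let $\G$ be an acyclic directed mixed graph (ADMG) on a finite set $V$. It has
arrows $t\to v$, bidirected edges $t\leftrightarrow v$, and no directed cycle.
We write $\Pa(v)$ for the parents of $v$, $\Pa(D)$ for
$\bigcup_{v\in D}\Pa(v)$, and $\G_S$ for the subgraph induced by $S$. The
\emph{districts} of a graph are the connected components of its bidirected
part.

A \emph{functional model} for $\G$ is a system of equations
\[
X_v=f_v(X_{\Pa(v)},\epsilon_v),\qquad v\in V.
\]
Each $\epsilon_v$ is a subfamily of one family of mutually independent hidden
variables, and for $t\ne v$ the subfamilies $\epsilon_t,\epsilon_v$ overlap
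only if $t\leftrightarrow v$. A structural model with independent errors and
latent projection $\G$ takes this form when its hidden nodes are substituted
out. As in \citet{s13}, a function may ignore some of its arguments. The
intervention $\doo(x_S)$ replaces the equations for $S\subseteq V$ by
constants. The resulting laws of $X_V$, for all $S$ and $x_S$, are the
\emph{interventional distributions}.

Every observed variable has at least two possible values. We take these
variables to be discrete, and treat densities in Appendix~\ref{remaining}.

\subsection{Formalization of Path-Specific Effects}

Fix disjoint sets $A$ of treatments and $Y$ of outcomes. Each $a\in A$ has an
active value $x_a$ and a different baseline value $x^*_a$. A \emph{proper causal
path} is a directed path from $A$ to $Y$ that meets $A$ only in its first node.
Let $\pi$ be any set of such paths. Let $V^*$ be the set of nodes with a
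directed path to $Y$ that avoids $A$. Thus $Y\subseteq V^*$ and
$\Pa(V^*)\subseteq V^*\cup A$.

The path-specific counterfactual is obtained by substituting equations backwards
from the outcomes. When a treatment is reached, its value depends on the path
by which it was reached. Formally, let $T$ be a proper causal path, or a
directed path in $\G_{V^*}$ ending in $Y$. Let $v$ be its first node, and write
$tT$ for $T$ with $t$ prepended. Put
\begin{equation}\label{def}
X[T]=
\begin{cases}
x_v & \text{if } v\in A \text{ and } T\in\pi,\\
x^*_v & \text{if } v\in A \text{ and } T\notin\pi,\\
f_v\bigl((X[tT])_{t\in\Pa(v)},\epsilon_v\bigr) & \text{if } v\in V^*.
\end{cases}
\end{equation}
For $y\in Y$, let $X_y(\pi)$ be $X[T]$ for the one-node path $T=(y)$. The
\emph{$\pi$-specific effect} of $A$ on $Y$ is the joint law of
$X_Y(\pi)=(X_y(\pi))_{y\in Y}$. This is recursive substitution along paths, as
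in \citet{st16}.

\citet{s13} colors arrows green or blue, and $\pi$ consists of the proper causal
paths that are entirely green. His definition is this special case of
\eqref{def}. Indeed, if $T$ contains a blue arrow, then no path ending with $T$
is in $\pi$, so $X[T]$ is the value of $X_v$ under $\doo(x^*_A)$. For green $T$,
equation \eqref{def} is therefore his recursion, with path-specific inputs on
green arrows and baseline inputs on blue ones.

\section{Path-Specific Effects as Functions of Experimental Data}

\subsection{Two Examples}

In both examples $X_a$ and a hidden coin $C$ are independent fair bits,
addition is modulo two, and $x_a=1$, $x^*_a=0$. A parameter
$\theta\in\{0,1\}$ selects one of two models.

First take the graph with paths $a\to y$ and $a\to m\to y$ and the edge
$m\leftrightarrow y$. Let $\pi$ contain only $a\to y$, and set
\[
X_m=C+\theta X_a,\qquad X_y=X_m+(C+\theta X_a).
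\]
Next take the graph with paths $a\to z\to y$ and $a\to z\to m\to y$. Let $\pi$
contain only the first, and set
\[
X_z=C+\theta X_a,\qquad X_m=X_z,\qquad X_y=X_m+X_z.
\]
In each example, $\theta$ and $C$ enter only through $C+\theta X_a$. In any
experiment this is a fair bit independent of $X_a$, so experiments reveal
nothing about $\theta$. The path-specific counterfactual, however, uses this
bit once with $X_a=0$ and once with $X_a=1$. Hence
$X_y(\pi)=C+(C+\theta)=\theta$. The general proof repeats this calculation.

\subsection{The General Criterion}

\begin{definition}[recanting district]
Two proper causal paths $P\in\pi$ and $Q\notin\pi$ form a \emph{recanting pair}
if they have the same first node and their second nodes, which may coincide,
lie in one district of $\G_{V^*}$. Such a district is called \emph{recanting}.
\end{definition}

\begin{theorem}[recanting district criterion; \citealp{s13}]\label{main}
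The $\pi$-specific effect of $A$ on $Y$ is a functional of the interventional
distributions, over all functional models for $\G$, if and only if there is no
recanting district. In that case
\begin{equation}\label{formula}
p\bigl(X_Y(\pi)=x_Y\bigr)=\sum_{x_{V^*\setminus Y}}\ \prod_D\,
p\bigl(x_D\mid\doo(x^D_{\Pa(D)\setminus D})\bigr).
\end{equation}
\end{theorem}

Here $D$ ranges over the districts of $\G_{V^*}$, and $x^D$ agrees with
$x_{V^*}$ on $V^*$. For $a\in A$, we set $x^D_a=x_a$ if some path in $\pi$
begins with an arrow from $a$ into $D$, and $x^D_a=x^*_a$ otherwise.

The proof of Theorem~\ref{main} uses no outside result. Combining the theorem
with the identification theory for total effects gives its companion for
observational data. In this statement, identification is required for all
finite state spaces, all treatment values, and all models with positive
$p(x_V)$.

\begin{corollary}[\citealp{s13}]\label{obs}
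Suppose there is no recanting district. Then the $\pi$-specific effect is
identified from $p(x_V)$ if and only if $p(x_Y\mid\doo(x_A))$ is. It is then
obtained by applying Tian's algorithm to each factor of \eqref{formula}.
\end{corollary}

\section{Conclusions}

Both directions of the criterion concern how hidden variables meet treatment
values. Without a recanting district, the hidden variables of each district meet
one value of each treatment, and an experiment can reproduce that situation.
With a recanting district, a treatment can be absorbed into hidden coins. No
single assignment detects this, but two conflicting assignments do. Choosing the
conflicting paths to part as late as possible ensures that the discrepancy
reaches the outcomes, however the routes to them intersect.

\appendix
\section{Proofs}

We prove soundness (the ``if'' part of Theorem~\ref{main}) and then
completeness (the ``if and only if'' statement's other half). The last
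subsection deals with other state spaces and with Corollary~\ref{obs}.

\subsection{The Soundness Proof}

Suppose there is no recanting district. If $T$ starts at a node $v$ of a
district $D$, then $X[aT]=x^D_a$ for every $a\in\Pa(v)\cap A$. By induction in a
topological order, $X[T]$ therefore depends on $T$ only through $v$. Call it
$W_v$. Then $W_Y=X_Y(\pi)$ and
\begin{equation}\label{system}
W_v=f_v\bigl(W_{\Pa(v)\setminus A},\,x^D_{\Pa(v)\cap A},\,\epsilon_v\bigr)
\qquad (v\in D).
\end{equation}
An acyclic system has exactly one solution. So $W_{V^*}=x_{V^*}$ if and only if
all the events
\[
E_D=\bigl\{f_v(x^D_{\Pa(v)},\epsilon_v)=x_v\ \text{ for every } v\in D\bigr\}
\]
occur. These events are independent, because different districts share no
hidden variable. By the same uniqueness, $E_D$ is the event that $X_D=x_D$ under
$\doo(x^D_{\Pa(D)\setminus D})$. Multiplying their probabilities and summing
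over $x_{V^*\setminus Y}$ gives \eqref{formula}. \qed

\subsection{The Completeness Proof}

Suppose there is a recanting pair. We construct two models that agree on all
interventional distributions and disagree on the effect. All variables are
bits, sums are modulo two, and each treatment has active value $1$ and baseline
value $0$.

\paragraph{The paths.}
For bookkeeping, add a node $\omega$ with an arrow $y\to\omega$ for each
$y\in Y$, and append $\omega$ to every proper causal path. No such path is now
an initial segment of another. Choose a recanting pair $(P,Q)$ whose common
initial segment $R=(a,\dots,w)$ is as long as possible; it may be that $w=a$.
Let $r\ne s$ be the nodes that follow $w$ on $P$ and $Q$.

Every proper causal path $P'$ beginning with $Rr$ is in $\pi$. Otherwise
$(P,P')$ would be a recanting pair, since the two paths share their first arrow,
and it would have a longer common initial segment. In the same way, no proper
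causal path beginning with $Rs$ is in $\pi$.

Form a subgraph $H$ on $V^*\cup\{a,\omega\}$. Keep the arrows of $R$ and the
arrows $w\to r$ and $w\to s$. For each node of $V^*$ outside $R$, keep any one
arrow from it into $V^*\cup\{\omega\}$; there is one by the definition of $V^*$.
Let $n_v$ be the number of directed paths from $v$ to $\omega$ in $H$. The graph
$H$ is acyclic, $\omega$ is its only sink, and $w$ is its only node with more
than one child. Thus $n_v=2$ if $v$ is $w$ or an ancestor of $w$ in $H$, and
$n_v=1$ otherwise. The two paths from $a$ begin with $Rr$ and $Rs$, so
\begin{equation}\label{one}
\text{exactly one directed path from $a$ to $\omega$ in $H$ belongs to $\pi$.}
\end{equation}

\paragraph{The coins.}
If $w\ne a$, give one coin to the second node $z$ of $R$. If $w=a$, then $r$ and
$s$ lie in one district. Join them by a simple bidirected path in $\G_{V^*}$,
and for each edge of this path give one shared coin to its two endpoints. The
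coins are independent hidden fair bits.

For $v\in V^*$, let $C_v$ be the sum of the coins given to $v$. Let $h_v=1$ if
$a\to v$ is in $H$, and $h_v=0$ otherwise. Then
\begin{equation}\label{coins}
\text{flipping all coins turns each $C_v$ into $C_v+h_v$,}
\qquad\text{and}\qquad \sum_{v\in V^*}n_vC_v=0.
\end{equation}
If $w\ne a$, this holds because $z$ is the only child of $a$ in $H$ and $n_z=2$.
If $w=a$, it holds because $r$ and $s$ are the only nodes with an odd number of
coins, every coin is held twice, and $n_v=1$ throughout $V^*$.

\paragraph{The models.}
Let $N_v$, $v\in V$, be further independent bits, each equal to $1$ with
probability $1/(3|V|)$. For $\theta\in\{0,1\}$, define $\M_\theta$ by $X_v=N_v$
for $v\notin V^*$, and
\begin{equation}\label{model}
X_v=N_v+C_v+\theta h_vX_a+\sum_{t\in V^*:\ t\to v\text{ in }H}X_t
\qquad(v\in V^*).
\end{equation}
Both are functional models for $\G$. Their observed distributions are positive,
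since for fixed coins the map $N_V\mapsto X_V$ is a bijection.

\emph{The models agree under every intervention.} Under a given intervention,
$X_a$ is either a constant or $N_a$. Adding $X_a$ to every coin therefore
preserves the joint law of the coins and $N_V$. By \eqref{coins}, this
substitution turns the intervened equations of $\M_0$ into those of $\M_1$.

\emph{The models disagree on the effect.} Let $Y'\subseteq Y$ be the set of
parents of $\omega$ in $H$, and expand $\sum_{y\in Y'}X_y(\pi)$ using
\eqref{def} and \eqref{model}. Each path in $H$ from $v\in V^*$ to $\omega$
contributes $N_v+C_v$. Each path from $a$ to $\omega$ contributes $\theta$ if it
is in $\pi$, and $0$ if it is not. By \eqref{one} and \eqref{coins},
\[
\sum_{y\in Y'}X_y(\pi)=\theta+\sum_{v\in V^*}n_v(N_v+C_v)
=\theta+\sum_{v\in V^*}n_vN_v .
\]
All the $N_v$ vanish with probability at least $2/3$. So the left side equals
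$1$ with probability at least $2/3$ in $\M_1$ and at most $1/3$ in $\M_0$. \qed

\subsection{Remaining Proofs}\label{remaining}

\paragraph{Larger state spaces.}
The binary counterexample transfers to any prescribed state spaces. Split each
into two nonempty parts labeled $0$ and $1$, with baseline values labeled $0$
and active values labeled $1$. Give each node $v$ independent private variables
$K_v^0,K_v^1$ with full support on the respective parts. The node computes a bit
$b$ from the labels of its parents as in $\M_\theta$, and outputs $K_v^b$. The
labels then follow $\M_\theta$ and are independent of all the $K_v^b$. So the
two models still agree under every intervention, and the labels of $X_Y(\pi)$
still distinguish them. For continuous variables, choose parts of positive
measure and let the $K_v^b$ have densities.

\paragraph{Densities.}
Formula \eqref{formula} also holds with integrals in place of sums. Assume that
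all variables take values in standard Borel spaces, and that its factors are
jointly measurable densities $q_D(x_{V^*})$ with respect to products of fixed
$\sigma$-finite measures. The derivation of \eqref{system} is unchanged, and it
remains to see that $W_{V^*}$ has density $\prod_Dq_D$.

This holds for any acyclic system split into blocks with independent noise, in
which block $D$ has density $q_D$ for almost every fixed value of the other
coordinates. Use induction on the number of nodes. The first node $v$ in a
topological order depends only on the noise of its block $D$, and its density
$g$ is the marginal of $q_D$. Conditioning on $W_v=x_v$ changes only the law of
that noise and keeps the blocks' noises independent. By Fubini's theorem, for
almost every $x_v$ with $g(x_v)>0$, the remaining equations form a system of the
same kind, with $q_D$ replaced by $q_D/g(x_v)$. Apply the induction hypothesis
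and multiply by $g(x_v)$.

\paragraph{Proof of Corollary~\ref{obs}.}
We use the completeness of Tian's algorithm \citep{hv06,sp06}: if
$p(x_Y\mid\doo(x_A))$ is identified from $p(x_V)$, then the algorithm expresses
$p(x_D\mid\doo(x_{\Pa(D)\setminus D}))$ in terms of $p(x_V)$ for every district
$D$ of $\G_{V^*}$. Substitution in \eqref{formula} gives one direction and the
stated expression.

Conversely, take two models that agree on a positive $p(x_V)$ and disagree on
$p(x_Y\mid\doo(x_A))$. Append to each treatment an independent fair bit that no
equation reads. Use $(x_a,1)$ as the active value and $(x_a,0)$ as the baseline
value. The observed distributions are still equal and positive. In each model
the $\pi$-specific effect is now the original $p(x_Y\mid\doo(x_A))$, so it is
not identified. \qed

\end{document}
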